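\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\mw}{mw}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\sgn}{sgn}

\title{Order-Optimal Delay with a Small Constant Bias for\\ Single-Hop Queueing Systems with Switching Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-hop queueing systems in which a server chooses from an arbitrary family of schedules and loses $T_s$ slots at every change of schedule. Arrivals and services are bounded and i.i.d.\ (more general arrivals are also allowed), and the load is $1-\epsilon$. The Biased Max-Weight policies of Hsieh, Hou and Liu favor the current schedule by a relative margin that decays like the backlog to the power $-\alpha$, where $0<\alpha<1$. Their delay theorem bounds the $(1-\alpha)$-th moment of the backlog, and it requires that only one queue be served at a time. We remove both limitations. We prove that a \emph{constant} relative margin, below a threshold that depends only on the number of queues, gives mean backlog $O(T_s/\epsilon)$ with an exponential tail. This holds for every family of schedules, and the policy uses no traffic statistics. The weights may be queue lengths or head-of-line waiting times; in the second case the constant in the bound also depends on the smallest arrival rate. For the original policies we prove the bound $O(\epsilon^{-1/(1-\alpha)})$, again for every family of schedules. If the individual loads stay away from $0$ and $1$, then no policy improves on the order $T_s/\epsilon$, and the exponent $1/(1-\alpha)$ is exact for queue-length weights. Our general threshold is extremely small. We give a much larger one for matroid constraints, and we show that any valid threshold must vanish as the number of queues grows.
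\end{abstract}

\section{Introduction}

Many servers stop working while they change what they serve. A directional antenna has to be steered, an optical switch has to be reconfigured, and a road intersection has to be cleared between two green phases. If each change costs $T_s$ slots and the load is $1-\epsilon$, a stable server can afford about one change in every $T_s/\epsilon$ slots. A backlog of order $T_s/\epsilon$ is therefore the natural target. The difficulty is to reach it without knowing the rates, and in particular without knowing $\epsilon$.

Systems that serve one queue at a time have been studied at length as polling and manufacturing models; see \cite{PK,HDP}. When several queues can be served together, the standard policy is Max-Weight \cite{TE}. Without switching overhead it is throughput-optimal and its backlog is of order $1/\epsilon$ \cite{ES}. With overhead it can be unstable, because it switches too often \cite{CBWM}.

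Several remedies are known. Armony and Bambos \cite{AB} use cone and batch policies. Celik \emph{et al.}\ \cite{CBWM} keep a schedule until a variable frame ends or a switching curve is reached, and Chan \emph{et al.}\ \cite{CAB} study hysteresis in overloaded systems. Wang and Javidi \cite{WJ} prove throughput-optimality for policies that switch when the gain in weight exceeds a sublinear function of the weight. Wang, Maguluri and Javidi \cite{WMJ} derive heavy-traffic bounds for such a policy in an input-queued switch with all ports saturated.

The closest work is that of Hsieh, Hou and Liu \cite{HHL}. Their Biased Max-Weight (BMW) policy switches when some schedule outweighs the current one by the factor $1+T_s/x^{\alpha}$, where $x$ is the total backlog at the last switch and $\alpha\in(0,1)$. They prove throughput-optimality for all families of schedules, a result extended to multi-hop networks in \cite{HLJ}. For servers that attend \emph{one queue at a time}, they show that the $(1-\alpha)$-th moment of the backlog is $O(1/\epsilon)$, and they recommend taking $\alpha$ close to $0$. For other families they study the delay by simulation. The value $\alpha=0$ is excluded in \cite{HHL}, as are linear thresholds in \cite{WJ,WMJ}. The obstacle is that a constant relative bias $b$ adds a term of order $bx$ to the drift of the quadratic Lyapunov function, while the negative term is only of order $\epsilon x$.

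In this paper, we show that for small $b$ this obstacle comes from the Lyapunov function and not from the policy. For the single-hop model of Section~\ref{sec:model}, with $N$ queues, bounded traffic and an arbitrary family of schedules, we prove the following.
\begin{itemize}
\item There is $b^*(N)>0$ such that queue-length-based BMW with any constant bias $b\le b^*(N)$ has backlog $O(T_s/\epsilon)$, with an exponential tail. The bound holds at all times and uniformly over the capacity region (Theorem~\ref{thm:Q}).
\item The policy of \cite{HHL} has backlog $O(\epsilon^{-1/(1-\alpha)})$ in every moment (Theorem~\ref{thm:Q}). This extends the delay theorem of \cite{HHL} to all families of schedules.
\item Suppose that the individual loads stay away from $0$ and $1$. Then every policy has mean backlog $\Omega(T_s/\epsilon)$ (Proposition~\ref{prop:lower}), and the exponent $1/(1-\alpha)$ is exact for queue-length-based BMW (Theorem~\ref{thm:exact}). So no fixed $\alpha>0$ gives the optimal order.
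\item The bias must be small. Simply setting $\alpha=0$ in the policy of \cite{HHL} makes a system of nine queues unstable (Proposition~\ref{prop:unstable}).
\end{itemize}
The upper bounds also hold, with the same $b^*(N)$, when the weights are head-of-line (HOL) waiting times. Their constants then depend on the smallest arrival rate as well (Theorem~\ref{thm:W}). All optimality statements concern the order in $T_s$ and $\epsilon$ for fixed $N$.

The main tool is a norm whose gradient treats nearly tied schedules as exactly tied. The idea of a convex body whose normals respect a family of thickened hyperplanes comes from the work of Dupuis and Ishii on the Skorokhod map \cite{DI}. Similar surfaces appear in Craciun's toric differential inclusions \cite{Cr}. Our sample-path approach is inspired by Sharifnassab, Tsitsiklis and Golestani \cite{STG}. They show that exact Max-Weight without overhead stays within a constant multiple of the input fluctuation from its fluid solution. Here we need a tolerance that is uniform over all rescalings of the coordinates, since this is what makes $b^*(N)$ independent of the arrival and service rates. We construct such a norm directly and use no result from these three papers.

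Section~\ref{sec:model} gives the model, and Section~\ref{sec:prelim} contains basic estimates and defines the policies. Section~\ref{sec:norm} constructs the norm. Sections~\ref{sec:Q} and~\ref{sec:W} treat queue-length and waiting-time weights. Section~\ref{sec:matroid} gives explicit biases for polling and multi-beam systems, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and System Models}\label{sec:model}

\subsection{Network Model}

We use the slotted model of \cite{HHL}. There are $N$ queues and a family $\cI\subset\{0,1\}^N$ of maximal schedules. Thus no schedule contains another. Every queue belongs to some schedule, and $K$ is the largest number of queues in a schedule. For $q\in\R^N$ we write
\[
\|q\|=\max_i|q_i|,\qquad \mw(q)=\max_{I\in\cI}I\cdot q .
\]
Note that $\mw(q)\ge\|q\|$ when $q\ge0$.

The server switches at times $0=t_0<t_1<\cdots$, where $t_{k+1}\ge t_k+T_s$ and $T_s\ge1$. The schedule $I(t)$ is constant on the $k$-th \emph{interval} $[t_k,t_{k+1})$, which is infinite if there is no further switch. The first $T_s$ slots of an interval are SWITCH slots, with $M(t)=0$. The others are ACTIVE slots, with $M(t)=1$.

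\subsection{Traffic Model}

The arrivals $A_i(t)$ and the potential services $S_i(t)$ take values in $\{0,1,\dots,\Gamma\}$. The vectors $S(t)$ are i.i.d.\ with mean $\mu>0$, and $S(t)$ is independent of the past and of the decision made in slot $t$. We assume that there are rates $\lambda_i>0$ and a constant $\sigma$ such that
\begin{equation}\label{eq:traffic}
\Prb\Big(\max_{m\le n}\Big|\sum_{u=s}^{s+m-1}(A_i(u)-\lambda_i)\Big|\ge x\Big)\le\sigma e^{-x^2/(\sigma n)}
\qquad(s\ge0,\ n\ge1,\ x\ge0).
\end{equation}
We set $\rho_i=\lambda_i/\mu_i$.

Recall the maximal Azuma--Hoeffding inequality \cite{Ho}: a martingale that starts at $0$ and has increments bounded by $\Gamma$ reaches absolute value $x$ within $n$ steps with probability at most $2e^{-x^2/(2n\Gamma^2)}$. Hence i.i.d.\ arrivals satisfy \eqref{eq:traffic} with $\sigma=2\Gamma^2$. Renewal arrivals with inter-arrival times in $\{1,\dots,V_{\max}\}$ also satisfy \eqref{eq:traffic}, with $\sigma$ depending on $V_{\max}$. Indeed, if $j$ jobs arrive in $[s,s+m)$, then $j\le m$, and $m$ is within $V_{\max}$ of the sum of the $j$ inter-arrival times that follow the first arrival at or after $s$. The same inequality applies to these sums.

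\subsection{Queue Dynamics}

The system starts empty, each queue is served in order of arrival, and
\[
Q_i(t+1)=Q_i(t)-\min\{Q_i(t),M(t)I_i(t)S_i(t)\}+A_i(t).
\]
The HOL waiting time $W_i(t)$ is $t$ minus the arrival slot of the oldest job in queue $i$, and it is $0$ if the queue is empty. Let $\ell_i(t)=(M(t)I_i(t)S_i(t)-Q_i(t))^+$ be the unused service. If $\ell_i(t)>0$, then $Q_i(t)\le\Gamma$ and $Q_i(t+1)\le\Gamma$. Define
\[
\Xi^A_i(t)=\sum_{u<t}(A_i(u)-\lambda_i),\qquad
\Xi^S_i(t)=\sum_{u<t}M(u)I_i(u)(S_i(u)-\mu_i),\qquad \Xi=\Xi^A-\Xi^S .
\]
Under every policy $\Xi^S$ is a martingale, and
\begin{equation}\label{eq:dyn}
Q_i(t+1)-Q_i(t)=\lambda_i-\mu_iM(t)I_i(t)+\ell_i(t)+\Xi_i(t+1)-\Xi_i(t).
\end{equation}

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $N,\Gamma,\sigma,\mu$ and on the policy parameters $b,\alpha$ introduced below. Unless we say otherwise, they do not depend on $\cI$, $\lambda$, $\epsilon$, $T_s$ or time.

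\section{Preliminaries}\label{sec:prelim}

\subsection{Utilization Factor and Traffic Fluctuations}

The \emph{utilization factor} is $\min\{\sum_I\beta_I:\beta\ge0,\ \sum_I\beta_I I\ge\rho\}$. We write it as $1-\epsilon$. The interior of the capacity region is given by $\epsilon>0$ \cite{HHL}, and we assume $\epsilon>0$ throughout. By definition,
\begin{equation}\label{eq:load}
p\cdot\rho\le(1-\epsilon)\mw(p)\qquad\text{for all }p\ge0 .
\end{equation}
In particular, $\mu_i-\lambda_i\ge\epsilon\mu_i$. Our performance measure is
\[
\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\one\cdot Q(t)],
\]
which corresponds to the mean delay through Little's law. A policy is \emph{throughput-optimal} if $\bar Q<\infty$ whenever $\epsilon>0$.

The randomness enters our upper bounds only through the quantities
\[
\xi(s,t)=\|\Xi^A(t)-\Xi^A(s)\|+\|\Xi^S(t)-\Xi^S(s)\|,\qquad
Z_\zeta(t)=\max_{0\le s\le t}\{\xi(s,t)-\zeta(t-s)\},
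\]
where $\zeta>0$. The triangle inequality for $\xi$ gives
\begin{equation}\label{eq:Zback}
Z_\zeta(u)\le2Z_\zeta(t)+2\zeta(t-u)\qquad(u\le t).
\end{equation}

\begin{lemma}[Tail of the fluctuations]\label{lem:Z}
Under every policy, $\Prb(Z_\zeta(t)>z)\le Ce^{-c\zeta z}$ for all $\zeta,z>0$ and all $t$. The constants depend only on $N,\Gamma,\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:traffic} and the Azuma--Hoeffding inequality, $\Prb(\max_{s\le u\le s+n}\xi(s,u)\ge x)\le Ce^{-cx^2/n}$. Suppose that $Z_\zeta(t)>z$. Then there are $s$ and an integer $j\ge1$ with $(j-1)z\le\zeta(t-s)<jz$ and $\xi(s,t)>jz$. Let $s_j$ be the least nonnegative integer with $\zeta(t-s_j)<jz$. By the triangle inequality, $\max_{s_j\le u\le t}\xi(s_j,u)>jz/2$. This event has probability at most $Ce^{-cj\zeta z}$. Summing over $j$ proves the claim when $\zeta z\ge1$. Otherwise the claim is trivial.
\end{proof}

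\begin{lemma}[Queues within an interval]\label{lem:interval}
Under any policy, let $u\in[t_k,t_{k+1})$ and $\zeta>0$.
\begin{enumerate}
\item[(a)] If $I_i(t_k)=0$, then $Q_i(u)\ge Q_i(t_k)+(\lambda_i-\zeta)(u-t_k)-Z_\zeta(u)$.
\item[(b)] If $I_i(t_k)=1$ and $\zeta\le\mu_i-\lambda_i$, then $Q_i(u)\le Q_i(t_k)+\Gamma T_s+Z_\zeta(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by summing \eqref{eq:dyn}. Part (b) is clear if $u\le t_k+T_s$. Otherwise let $v$ be the last time in $(t_k+T_s,u]$ with $\ell_i(v-1)>0$, and let $v=t_k+T_s$ if there is none. In both cases $Q_i(v)\le Q_i(t_k)+\Gamma T_s$. Summing \eqref{eq:dyn} over $[v,u)$ gives $Q_i(u)-Q_i(v)\le\xi(v,u)-\zeta(u-v)\le Z_\zeta(u)$.
\end{proof}

\subsection{A Lower Bound for Delay}

For $t\in[t_k,t_{k+1})$, let $\tau(t)=t-t_k$ be the age of the current interval. The next lemma is the standard observation that a stable server must switch rarely.

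\begin{lemma}[Intervals are long]\label{lem:age}
Every policy with $\bar Q<\infty$ satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\tau(t)]\ge\frac{T_s}{2\epsilon}-\frac12 .
\]
\end{lemma}

\begin{proof}
By linear programming duality there is $w\ge0$ with $\mw(w)\le1$ and $w\cdot\rho=1-\epsilon$. Let $n_T$ be the number of intervals that meet $[0,T)$. There are at least $(n_T-1)T_s$ SWITCH slots in $[0,T)$, so \eqref{eq:dyn} gives
\[
\sum_i\frac{w_i}{\mu_i}\big(Q_i(T)-\Xi_i(T)\big)\ge\sum_{t<T}\big(1-\epsilon-M(t)\big)\ge(n_T-1)T_s-\epsilon T .
\]
We have $\E\|\Xi(T)\|\le C\sqrt T$. Since $\bar Q<\infty$, the mean of $\one\cdot Q(T)$ is bounded along some sequence $T\to\infty$. Along this sequence $\E[n_T]\le(\epsilon+o(1))T/T_s$. The Cauchy--Schwarz inequality, applied to the lengths of the intervals within $[0,T)$, gives $\sum_{t<T}\tau(t)\ge T^2/(2n_T)-T/2$. Jensen's inequality completes the proof.
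\end{proof}

Our lower bounds assume that, for some fixed $\nu>0$,
\begin{equation}\label{eq:nu}
\nu\le\rho_i\le1-\nu\qquad\text{for all }i .
\end{equation}
If moreover $\epsilon<\nu$, then no schedule contains all the queues, since otherwise $1-\epsilon=\max_i\rho_i$.

\begin{proposition}[Lower bound for all policies]\label{prop:lower}
Assume \eqref{eq:nu}. There are constants $c,\epsilon_0>0$, depending only on $N,\Gamma,\sigma,\mu,\nu$, such that every policy has $\bar Q\ge cT_s/\epsilon$ when $\epsilon\le\epsilon_0$.
\end{proposition}

\begin{proof}
Let $\epsilon<\nu$ and $\zeta=\nu\mu_{\min}/2$. At every time some queue is outside the current schedule, so Lemma~\ref{lem:interval}(a) gives $\one\cdot Q(t)\ge\zeta\tau(t)-Z_\zeta(t)$. By Lemmas~\ref{lem:Z} and~\ref{lem:age}, $\bar Q\ge\zeta T_s/(2\epsilon)-C$.
\end{proof}

\begin{definition}[Delay-optimality]
A policy is \emph{delay-optimal} if $\bar Q\le CT_s/\epsilon$.
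\end{definition}

This is the order notion of \cite{HHL}, strengthened to include the dependence on $T_s$.

\subsection{The Biased Max-Weight Scheduling Policies}

Let $U(t)$ be a vector of nonnegative integer weights, and let $b>0$ and $\alpha\in[0,1)$.

\medskip
\noindent\textbf{BMW$(b,\alpha)$ policy.} At time $t_k$ the server selects a schedule that maximizes $I\cdot U(t_k)$, with arbitrary tie-breaking, and sets
\[
b_k=b\,\max\{1,\one\cdot U(t_k)\}^{-\alpha}.
\]
The next switching time $t_{k+1}$ is the first $t\ge t_k+T_s$ at which $U(t)\ne0$ and
\begin{equation}\label{eq:test}
(1+b_k)\,I(t_k)\cdot U(t)\le\mw(U(t)).
\end{equation}
We write Q-BMW when $U=Q$ and W-BMW when $U=W$.
\medskip

The policies analyzed in \cite{HHL} are those with $b=T_s$ and $0<\alpha<1$. We have made explicit the conventions that a switch is not interrupted and that an empty system does not switch. The policy BMW$(b,0)$ has a \emph{constant bias}. In every ACTIVE slot $u$ of the $k$-th interval,
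\begin{equation}\label{eq:active}
\mw(U(u))-I(u)\cdot U(u)\le b_k\,I(u)\cdot U(u).
\end{equation}
The next lemma adapts the bound on interval lengths in \cite{HHL}.

\begin{lemma}[Movement between switches]\label{lem:move}
If $U(t_k)\ne0$ and $t_{k+1}<\infty$, then
\[
\|U(t_{k+1})-U(t_k)\|_1\ge\frac{b}{N(1+b)}\,(\one\cdot U(t_k))^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Call the left side $\Delta$, and put $I=I(t_k)$ and $I'=I(t_{k+1})$. Since $(I'-I)\cdot U(t_k)\le0$, \eqref{eq:test} gives
\[
\Delta\ge(I'-I)\cdot U(t_{k+1})\ge b_k\,I\cdot U(t_{k+1})\ge b_k\,(I\cdot U(t_k)-\Delta).
\]
Now use $b_k\le b$ and $I\cdot U(t_k)\ge\one\cdot U(t_k)/N$.
\end{proof}

A constant bias that is too large destroys stability, as the following example shows.

\begin{proposition}[A large constant bias is unstable]\label{prop:unstable}
Let $N\ge7$, let $\cI$ consist of all sets of $N-1$ queues, and let $A_i(t)\equiv N-2$ and $S_i(t)\equiv N-1$. Then $\epsilon=(N-1)^{-2}$. If $b>2/(N-6)$, then Q-BMW$(b,0)$ has $\bar Q=\infty$ for every $T_s$. In particular, Q-BMW$(T_s,0)$ is unstable for $N\ge9$.
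\end{proposition}

\begin{proof}
By symmetry the utilization factor is $N(N-2)/(N-1)^2$. Let $j$ be the queue left out in the $k$-th interval. This interval is finite, since otherwise $Q_j$ would grow without bound while the other queues stay bounded. Put $T=t_{k+1}-t_k$ and
\[
z=Q_j(t_{k+1})=Q_j(t_k)+(N-2)T.
\]
Let $y$ and $y'$ be the total backlogs of the other queues at $t_k$ and $t_{k+1}$. By \eqref{eq:test}, $(1+b)y'\le y'+z$, so $y'\le z/b$. No queue decreases by more than one in a slot, so $y\le y'+(N-1)T\le(1/b+2)z$. It follows that
\[
\|Q(t_{k+1})\|_2^2-\|Q(t_k)\|_2^2\ge(N-2)Tz-2Ty\ge(N-6-2/b)\,Tz .
\]
Since $\|Q(t_{k+1})\|_2\le(1+1/b)z$, we obtain $\|Q(t_{k+1})\|_2-\|Q(t_k)\|_2\ge cT$. Thus $\|Q(t_k)\|\ge ct_k$ for all $k$. The backlog then stays at least $ct_k/2$ during the next $ct_k/2$ slots, so $\bar Q=\infty$.
\end{proof}

\section{A Lyapunov Function for Systems With Biased Scheduling}\label{sec:norm}

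\subsection{Definition and Intuitive Description}

Under a constant bias, the server may use a schedule whose weight is below the maximum by a fixed fraction of the backlog. We look for a Lyapunov function that does not see this deficit. Its gradient at $q$ should be a rounded version $p$ of $q$, in which near-ties between schedules have become exact ties and nearly empty queues have weight zero. A nearly optimal schedule for $q$ is then exactly optimal for $p$, and \eqref{eq:load} gives a drift of order $-\epsilon$ with no error term.

For $d\in(0,\infty)^N$, let $\langle x,y\rangle_d=\sum_id_ix_iy_i$ and $\|x\|_d^2=\langle x,x\rangle_d$. We will take $d_i=1/\mu_i$ for Q-BMW and $d_i=\rho_i$ for W-BMW.

\begin{definition}[Adapted norm]
Let $\theta\in(0,1]$. A norm $V$ on $\R^N$ is \emph{$\theta$-adapted to $(\cI,d)$} if $\|q\|\le V(q)\le(N/\theta)\|q\|$ for all $q$, and if for every $q\ne0$ there is $p\in\R^N$ with the following properties.
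\begin{enumerate}
\item[(V1)] $\langle p,q\rangle_d=V(q)$, and $\langle p,y\rangle_d\le V(y)$ for all $y$.
\item[(V2)] If $p_i>0$ then $q_i>\theta\|q\|$, and if $p_i<0$ then $q_i<-\theta\|q\|$.
\item[(V3)] If $I\in\cI$ and $I\cdot q\ge\mw(q)-\theta\|q\|$, then $I\cdot p=\mw(p)$.
\end{enumerate}
\end{definition}

A $\theta$-adapted norm is also $\theta'$-adapted for every $\theta'\in(0,\theta)$.

\subsection{Existence of an Adapted Norm}

\begin{theorem}\label{thm:norm}
For every $N$ there is $\theta_N>0$ such that every $\cI$ and every $d\in(0,\infty)^N$ admit a $\theta_N$-adapted norm.
\end{theorem}

\begin{proof}
We construct a norm with the required bounds such that every $q\ne0$ has a vector $p$ satisfying (V1) and
\begin{equation}\label{eq:conform}
a\cdot p>0\ \Longrightarrow\ a\cdot q>\theta_N\|q\|\qquad\text{for all }a\in\{-1,0,1\}^N .
\end{equation}
Taking $a=\pm e_i$ then gives (V2), and taking $a=I'-I$ gives (V3). These requirements are symmetric in the coordinates, so we may assume that $d_1\ge\dots\ge d_N$.

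\emph{Step 1: a finite family of subspaces.} This step does not involve $d$. For $a\ne0$, let $\last(a)$ be the index of the last nonzero coordinate of $a$. Start with the set $\{-1,0,1\}^N\setminus\{0\}$. For $k=N,N-1,\dots,2$ in turn, add all nonzero vectors $a'_ka-a_ka'$, where $a,a'$ are in the current set and $\last(a)=\last(a')=k$. The vectors added at stage $k$ have last index below $k$. Hence the final set $\cA$ is finite and closed under this elimination.

Let $\cL=\{B^\perp:B\subset\cA\}$, where $B^\perp=\{x:a\cdot x=0\text{ for all }a\in B\}$. Suppose that two members of $B$ have the same last index. Replace one of them by their combination above, or delete it if the combination is zero. This preserves $B^\perp$ and decreases the sum of the last indices. So every $L\in\cL$ has the form $B^\perp$ with $B\subset\cA$ \emph{reduced}, meaning that the members of $B$ have distinct last indices.

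Let $\piv(L)$ be the set of indices that occur as the first nonzero coordinate of a vector in $L$. By echelon form, $|\piv(L)|=\dim L$. Also, $L'\subset L$ implies $\piv(L')\subset\piv(L)$. For reduced $B$,
\begin{equation}\label{eq:piv}
\piv(B^\perp)=\{1,\dots,N\}\setminus\{\last(a):a\in B\}.
\end{equation}
Indeed, if $x$ has its first nonzero coordinate at $\last(a)$, then $a\cdot x\ne0$. This gives one inclusion, and both sides have $N-|B|$ elements.

For $L\in\cL$ and $j\in\piv(L)$, fix $v_{L,j}\in L$ with $\|v_{L,j}\|_2=1$ and first nonzero coordinate $j$. Let $\eta\in(0,1]$ be a lower bound for the finitely many nonzero numbers $|a\cdot v_{L,j}|$ with $a\in\cA$. Set
\[
\kappa=\frac{\eta}{2N^{3/2}},\qquad\theta_N=\kappa^{2^N}.
\]

\emph{Step 2: the norm.} Let $0=x_0<x_1<\dots<x_m$ be the distinct subset sums of $d_1,\dots,d_N$, so that $m<2^N$. Put $x_{m+1}=\infty$. Let $h$ be the continuous concave function with $h(0)=0$ and slope $\kappa^{2r}$ on $(x_r,x_{r+1})$ for $0\le r\le m$. Then $\theta_N^2x\le h(x)\le x$. Let $P_L$ be the projection onto $L$ that is orthogonal for $\langle\cdot,\cdot\rangle_d$, and define
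\[
d(L)=\sum_{j\in\piv(L)}d_j,\qquad
V(q)=\sqrt N\max_{L\in\cL,\ L\ne\{0\}}\frac{\|P_Lq\|_d}{\sqrt{h(d(L))}} .
\]
The space $E_k$ spanned by $e_k,\dots,e_N$ belongs to $\cL$. It satisfies $d(E_k)\le Nd_k$ and
\[
d_kq_k^2\le\|P_{E_k}q\|_d^2\le Nd_k\|q\|^2 .
\]
The first inequality gives $|q_k|\le V(q)$. If $k=\min\piv(L)$, then $L\subset E_k$ and $d(L)\ge d_k$, so the second inequality gives $V(q)\le(N/\theta_N)\|q\|$. Since $V$ is a maximum of seminorms, it is a norm with the required bounds.

Now let $q\ne0$. By homogeneity we may assume that $V(q)=\sqrt N$. Let $L$ attain the maximum, and write $\bar q=P_Lq$ and $d(L)=x_r$, where $r\ge1$. Then
\begin{equation}\label{eq:max}
\|\bar q\|_d^2=h(x_r),\qquad\|P_{L'}q\|_d^2\le h(d(L'))\quad\text{for all }L'\in\cL .
\end{equation}
By the Cauchy--Schwarz inequality, $p=\sqrt N\,\bar q/h(x_r)$ satisfies (V1).

\emph{Step 3: $\bar q$ is close to $q$.} Write $L=B^\perp$ with $B$ reduced. Fix $k$, and let $L^+=\{a\in B:\last(a)<k\}^\perp$. This space contains $L$ and $e_k$. By \eqref{eq:piv}, $0\le d(L^+)-d(L)\le Nd_k$. The slope of $h$ to the right of $x_r$ is at most $\kappa^{2r}$, so \eqref{eq:max} gives
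\[
d_k(q_k-\bar q_k)^2=\frac{\langle q-\bar q,e_k\rangle_d^2}{\|e_k\|_d^2}
\le\|P_{L^+}(q-\bar q)\|_d^2=\|P_{L^+}q\|_d^2-\|\bar q\|_d^2\le\kappa^{2r}Nd_k .
\]
Hence $\|q-\bar q\|\le\sqrt N\kappa^r$.

\emph{Step 4: $\bar q$ has no near-ties.} Let $a\in\{-1,0,1\}^N$ satisfy $a\cdot p>0$, so that $a\cdot\bar q>0$. The space $L^-=L\cap\{a\}^\perp$ belongs to $\cL$ and has codimension one in $L$. Thus $\piv(L)\setminus\piv(L^-)$ consists of a single index $j$, and $d(L^-)=x_r-d_j$.

The vector $v=v_{L,j}$ is not in $L^-$, so $|a\cdot v|\ge\eta$. It vanishes before coordinate $j$, so $\|v\|_d^2\le d_j$. The point $\bar q-\frac{a\cdot\bar q}{a\cdot v}v$ lies in $L^-$, and the point of $L^-$ nearest to $\bar q$ in $\|\cdot\|_d$ is $P_{L^-}q$. The slope of $h$ to the left of $x_r$ is at least $\kappa^{2r-2}$. Therefore, by \eqref{eq:max},
\[
\frac{(a\cdot\bar q)^2}{\eta^2}\,d_j\ge\|\bar q-P_{L^-}q\|_d^2=\|\bar q\|_d^2-\|P_{L^-}q\|_d^2\ge\kappa^{2r-2}d_j .
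\]
So $a\cdot\bar q\ge\eta\kappa^{r-1}=2N^{3/2}\kappa^r$. Together with Step 3, this gives
\[
a\cdot q\ge N^{3/2}\kappa^r>\theta_N\sqrt N\ge\theta_N\|q\|,
\]
which is \eqref{eq:conform}.
\end{proof}

\begin{remark}
The vectors in $\cA$ have integer entries of size at most $2^{2^N}$. By Cramer's rule, each $v_{L,j}$ can be taken proportional to an integer vector with entries of size at most $N!\,2^{N2^N}$. This gives $\theta_N\ge2^{-O(N4^N)}$. The value is computable, but far too small for practical use. Section~\ref{sec:matroid} gives a much better one for matroid constraints.
\end{remark}

\section{Tight Queue Length Bounds under Q-BMW Scheduling}\label{sec:Q}

Define $b^*(N)=\theta_N/(4N)$. Our main result is the following.

\begin{theorem}\label{thm:Q}
Consider any system of Section~\ref{sec:model} with $\epsilon>0$ under Q-BMW$(b,\alpha)$, where either
\begin{enumerate}
\item[(i)] $\alpha=0$ and $0<b\le b^*(N)$, or
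\item[(ii)] $0<\alpha<1$ and $b>0$.
\end{enumerate}
Then, for all $t\ge0$ and $y\ge0$,
\begin{equation}\label{eq:tail}
\Prb\Big(\one\cdot Q(t)>C\Big(\frac{T_s}{\epsilon}\Big)^{1/(1-\alpha)}+\frac{Cy}{\epsilon}\Big)\le Ce^{-y}.
\end{equation}
Consequently $\sup_t\E[(\one\cdot Q(t))^r]\le C_r(T_s/\epsilon)^{r/(1-\alpha)}$ for every $r>0$. In case (i) the policy is throughput-optimal and delay-optimal.
\end{theorem}

Case (ii) with $b=T_s$ and $r=1-\alpha$ is the delay bound of \cite{HHL}, now for all families of schedules. For that choice of $b$, the constants depend on $T_s$ through $b$. The next theorem shows that the exponent in case (ii) cannot be improved. Its proof is in the Appendix.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:nu}, and let $0<\alpha<1$ and $b>0$. There are constants $c,\epsilon_0>0$, which also depend on $\nu$, such that Q-BMW$(b,\alpha)$ has $\bar Q\ge c(T_s/\epsilon)^{1/(1-\alpha)}$ whenever $\epsilon\le\epsilon_0$.
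\end{theorem}

Theorem~\ref{thm:Q} rests on a deterministic bound. We state it in a form that also covers waiting times.

\begin{definition}[Tracking weights]
Let $\omega\in(0,\Gamma]^N$. The weights $U$ \emph{track the queues at scale $\omega$} if, for all $i$, $u$ and $\zeta>0$,
\begin{equation}\label{eq:track}
\begin{gathered}
U_i(u+1)\le U_i(u)+\Gamma,\qquad Q_i(u)\le\Gamma U_i(u),\\
|Q_i(u)-\omega_iU_i(u)|\le\Gamma+Z_\zeta(u)+\zeta U_i(u).
\end{gathered}
\end{equation}
\end{definition}

\begin{lemma}[Sample-path bound]\label{lem:path}
Consider BMW$(b,\alpha)$ with weights that track the queues at scale $\omega$. Put $d_i=\omega_i/\mu_i$, and let $V$ be $\theta$-adapted to $(\cI,d)$. Assume that $\alpha>0$, or that $\alpha=0$ and $b\le\theta/(4K)$. There are constants $C,\gamma>0$, which may also depend on $\theta$ and $\omega_{\min}$, such that on every sample path and for every $t$,
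\[
\|Q(t)\|+\|U(t)\|\le C\Big[(T_s/\epsilon)^{1/(1-\alpha)}+Z_{\gamma\epsilon}(t)\Big].
\]
\end{lemma}

\begin{proof}
Fix $t$. We use a small parameter $\delta\in(0,1)$ and a large parameter $H\ge1/\delta$, chosen in this order. The constants $C,c$ inside the proof depend on neither. Put
\[
c_0=\frac{\mu_{\min}}{N\Gamma}\le1,\qquad\gamma=\frac{\delta c_0}{2},\qquad\zeta=\gamma\epsilon,
\]
\[
R=H\Big(\frac{T_s}{\epsilon}\Big)^{1/(1-\alpha)}+\frac{Z_\zeta(t)}{\delta},\qquad
R(u)=R+\frac{c_0\epsilon}{2}(t-u)\quad(0\le u\le t).
\]
Then $\delta R(u)\ge Z_\zeta(t)+\zeta(t-u)$. Using \eqref{eq:Zback}, we get
\begin{equation}\label{eq:small}
\xi(u,t)\le\delta R(u),\qquad Z_\zeta(u)\le2\delta R(u),\qquad1\le T_s\le\delta R(u).
\end{equation}

\emph{Step 1: removing the noise.} For $u\le t$ define
\[
Y_i(u)=\frac{Q_i(u)}{\omega_i},\qquad X_i(u)=\frac{Q_i(u)+\Xi_i(t)-\Xi_i(u)}{\omega_i}.
\]
Then $X(t)=Y(t)$. By \eqref{eq:dyn},
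\begin{equation}\label{eq:X}
d_i\big(X_i(u+1)-X_i(u)\big)=\rho_i-M(u)I_i(u)+\ell_i(u)/\mu_i .
\end{equation}
In particular, $\|X(u+1)-X(u)\|\le C$. By \eqref{eq:small}, $\|X(u)-Y(u)\|\le C\delta R(u)$. By \eqref{eq:track} and \eqref{eq:small}, $|Y_i(u)-U_i(u)|\le C\delta(R(u)+U_i(u))$. For small $\delta$ this implies
\begin{equation}\label{eq:UY}
U_i(u)\le2Y_i(u)+C\delta R(u),\qquad|U_i(u)-Y_i(u)|\le C\delta\big(R(u)+Y_i(u)\big).
\end{equation}
It therefore suffices to prove that $V(X(t))\le CR$.

\emph{Step 2: the last crossing.} Since $Y(0)=0$, we have $V(X(0))\le C\delta R(0)\le R(0)$ for small $\delta$. Let $s$ be the last time in $[0,t]$ with $V(X(s))\le R(s)$. If $s=t$ we are done, so assume that $s<t$.

Consider a slot $u\in[s,t)$, and write $q=X(u+1)$ and $m=\|q\|$. We have $V(q)>R(u+1)\ge R(u)/2$, and hence $R(u)\le2Nm/\theta$. By \eqref{eq:small} and Step 1, the three quantities on the left of the next display are at most $C\delta m$. So, for small $\delta$,
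\begin{equation}\label{eq:close}
\max\Big\{\|q-Y(u)\|,\ \|q-U(u)\|,\ \frac{\Gamma}{\omega_{\min}}\Big\}\le\frac{\theta m}{4N}.
\end{equation}
In particular,
\begin{equation}\label{eq:large}
\frac{\theta R(u)}{4N}\le\frac m2\le\|U(u)\|\le2m .
\end{equation}

\emph{Step 3: the bias in force is small.} Let $u\in[s,t)$ be an ACTIVE slot of the $k$-th interval, which may have begun before $s$. We claim that $b_k\le\theta/(4K)$. This is our assumption if $\alpha=0$.

Let $\alpha>0$ and suppose that $b_k>\theta/(4K)$. Then $\one\cdot U(t_k)\le C$, and so $\|Q(t_k)\|\le C$ by \eqref{eq:track}. We have $\zeta\le\epsilon\mu_{\min}\le\mu_i-\lambda_i$. For every scheduled queue $i$, Lemma~\ref{lem:interval}(b) and \eqref{eq:small} give $Q_i(u)\le C\delta R(u)$, and then \eqref{eq:UY} gives $U_i(u)\le C\delta R(u)$. By \eqref{eq:active},
\[
\|U(u)\|\le\mw(U(u))\le(1+b)\,I(u)\cdot U(u)\le C\delta R(u).
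\]
For small $\delta$ this contradicts \eqref{eq:large}, which proves the claim. We now fix $\delta$.

\emph{Step 4: the drift.} Let $u\in[s,t)$ be ACTIVE, and let $p$ satisfy (V1)--(V3) for $q=X(u+1)$. This vector has four properties.

First, $Y(u)\ge0$ and \eqref{eq:close} give $q_i\ge-\theta m$ for all $i$. So $p\ge0$ by (V2).

Second, if $\ell_i(u)>0$, then $Y_i(u)\le\Gamma/\omega_{\min}$, and \eqref{eq:close} gives $q_i\le\theta m$. So $p_i=0$ by (V2).

Third, by \eqref{eq:active}, \eqref{eq:close}, \eqref{eq:large} and Step 3, every $I'\in\cI$ satisfies
\[
(I'-I(u))\cdot q\le(I'-I(u))\cdot U(u)+\frac{\theta m}{4}\le\frac{\theta}{4K}\,2Km+\frac{\theta m}{4}\le\theta m .
\]
So $I(u)\cdot p=\mw(p)$ by (V3).

Fourth, $m\le V(q)=\langle p,q\rangle_d\le N(\Gamma/\mu_{\min})\|p\|\,m$. So $\mw(p)\ge\|p\|\ge c_0$.

Combining these properties with (V1), \eqref{eq:X} and \eqref{eq:load}, we obtain
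\begin{equation}\label{eq:drift}
\begin{split}
V(X(u+1))-V(X(u))&\le\langle p,X(u+1)-X(u)\rangle_d=p\cdot(\rho-I(u))\\
&\le-\epsilon\,\mw(p)\le-c_0\epsilon .
\end{split}
\end{equation}
In a SWITCH slot the left side is at most $V(X(u+1)-X(u))\le C$.

\emph{Step 5: the time lost to switching.} By the choice of $s$ and Step 1, $\|U(s)\|\le CR(s)$. The weights are nonnegative and increase by at most $\Gamma$ in a slot. Using $|z|=2z^+-z$, we get
\[
\sum_{u=s}^{t-1}\|U(u+1)-U(u)\|_1\le2N\Gamma(t-s)+\one\cdot U(s)\le C(R+t-s).
\]
Suppose that $[s,t)$ contains $n$ switching times. By Lemma~\ref{lem:move} and \eqref{eq:large}, the slots between two consecutive ones contribute at least $cR^{1-\alpha}\ge cH^{1-\alpha}T_s/\epsilon$ to this sum. Hence the number $n'$ of SWITCH slots in $[s,t)$ satisfies
\[
n'\le(n+1)T_s\le2T_s+CH^{\alpha-1}\epsilon\,(R+t-s).
\]

\emph{Step 6: summation.} Summing the bounds of Step 4 over $[s,t)$ gives
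\begin{align*}
V(X(t))&\le R(s)-c_0\epsilon(t-s)+Cn'\\
&\le R-\frac{c_0\epsilon}{2}(t-s)+CT_s+CH^{\alpha-1}\epsilon\,(R+t-s).
\end{align*}
Choose $H$ so large that $CH^{\alpha-1}\le c_0/2$. The coefficient of $t-s$ is then nonpositive, and $V(X(t))\le CR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
The weights $U=Q$ track the queues at scale $\omega=\one$. Theorem~\ref{thm:norm} provides a $\theta_N$-adapted norm, and $b^*(N)\le\theta_N/(4K)$. So Lemma~\ref{lem:path} applies, and Lemma~\ref{lem:Z} with $\zeta=\gamma\epsilon$ gives \eqref{eq:tail}. The moment bounds follow by integration, because $1/\epsilon\le(T_s/\epsilon)^{1/(1-\alpha)}$.
\end{proof}

The norm used for Q-BMW does not depend on the arrival rates. The guarantee therefore survives when the rates change over time.

\begin{corollary}[Time-varying traffic]
In place of \eqref{eq:traffic}, assume that in each block of slots $[jn,(j+1)n)$ the average arrival vector has utilization factor at most $1-\epsilon$. The arrivals remain bounded by $\Gamma$ but may otherwise be chosen by an adversary who sees the past. Then Q-BMW$(b,0)$ with $b\le b^*(N)$ satisfies $\sup_t\E[\one\cdot Q(t)]\le C(n+T_s/\epsilon)$.
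\end{corollary}

\begin{proof}
Let $\lambda(u)$ be the average arrival vector of the block that contains $u$, and use it in place of $\lambda$ in the definition of $\Xi^A$. When $\alpha=0$ and $\omega=\one$, the proof of Lemma~\ref{lem:path} uses the arrival rates only in \eqref{eq:X} and \eqref{eq:drift}, one slot at a time. Both relations remain valid with $\rho_i(u)=\lambda_i(u)/\mu_i$. The arrival part of $\xi$ is now at most $2\Gamma n$, and the proof of Lemma~\ref{lem:Z} applies to the service part.
\end{proof}

\section{Waiting-Time-Based Biased Max-Weight Scheduling}\label{sec:W}

Waiting times are used as weights in \cite{HHL} to treat lightly loaded queues more fairly. In this case the relevant inner product depends on the unknown arrival rates. Since Theorem~\ref{thm:norm} is uniform in $d$, the same bias works for all of them.

\begin{theorem}\label{thm:W}
Consider any system of Section~\ref{sec:model} with $\epsilon>0$ under W-BMW$(b,\alpha)$, with $(b,\alpha)$ as in case (i) or (ii) of Theorem~\ref{thm:Q}. Then the tail and moment bounds of that theorem hold for $\one\cdot Q(t)+\one\cdot W(t)$, with constants that also depend on $\lambda_{\min}$. In particular, for $b\le b^*(N)$ the policy W-BMW$(b,0)$ is throughput-optimal, and it is delay-optimal on every set of arrival rates that are bounded away from zero.
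\end{theorem}

\begin{proof}
We check that $W$ tracks the queues at scale $\omega=\lambda$. Clearly $W_i(u+1)\le W_i(u)+1$. The other two conditions in \eqref{eq:track} are trivial when $W_i(u)=0$, so let $w=W_i(u)\ge1$. At time $u$, queue $i$ holds some of the jobs that arrived in slot $u-w$, all those that arrived in slots $u-w+1,\dots,u-1$, and no others. Hence $Q_i(u)\le\Gamma w$ and
\[
|Q_i(u)-\lambda_iw|\le\Gamma+\xi(u-w,u)\le\Gamma+Z_\zeta(u)+\zeta w .
\]
Now apply Theorem~\ref{thm:norm} with $d=\rho$, followed by Lemmas~\ref{lem:path} and~\ref{lem:Z}.
\end{proof}

Unlike the corresponding result in \cite{HHL}, Theorem~\ref{thm:W} does not require bounded inter-arrival times. For instance, it covers Bernoulli arrivals.

\section{Explicit Biases for Polling and Multi-Beam Systems}\label{sec:matroid}

Suppose that $\cI$ is the set of bases of a matroid of rank $K$. Examples are polling systems, servers that can attend any $K$ queues, and servers that attend one queue from each of $K$ disjoint groups. The multi-beam system simulated in \cite{HHL} is of the last kind.

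\begin{proposition}\label{prop:matroid}
For matroid constraints, the condition $b\le b^*(N)$ can be replaced by
\[
b\le\frac{\mu_{\min}}{16NK\mu_{\max}}\quad\text{in Theorem~\ref{thm:Q}},\qquad
b\le\frac{\rho_{\min}}{16K^2}\quad\text{in Theorem~\ref{thm:W}}.
\]
\end{proposition}

\begin{proof}
For a set $J$ of queues let $d(J)=\sum_{i\in J}d_i$. Put $D=\sum_{i=1}^Nd_i$, $h(x)=2x-x^2/D$ and $\theta=d_{\min}/(4D)$. We claim that
\[
V(q)=2\max_{J\ne\emptyset}\frac{\sum_{i\in J}d_i|q_i|}{h(d(J))}
\]
is $\theta$-adapted. Since $x\le h(x)\le2x$ on $[0,D]$, we have $\|q\|\le V(q)\le2\|q\|$.

Let $V(q)=2$, so that $\|q\|\le2$, and let $J$ attain the maximum. Put $p_j=2\sgn(q_j)/h(d(J))$ for $j\in J$, and $p_i=0$ for $i\notin J$. Then (V1) holds. Let $r=2-2d(J)/D\ge0$. Comparing $J$ with $J\setminus\{j\}$ and with $J\cup\{i\}$ gives
\[
|q_j|\ge r+d_j/D\ge r+4\theta\quad(j\in J),\qquad|q_i|\le r-d_i/D\le r-4\theta\quad(i\notin J).
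\]
This proves (V2). It also shows that $p_j>p_i$ implies $q_j-q_i\ge8\theta>\theta\|q\|$, for any two indices $i,j$.

A matroid basis that is not of maximum weight can be improved by exchanging a single element \cite{Sch}. So if $I\cdot p<\mw(p)$, there is a basis $I-e_i+e_j$ with $p_j>p_i$. Then $I\cdot q<\mw(q)-\theta\|q\|$, which proves (V3).

For $d_i=1/\mu_i$ we have $\theta\ge\mu_{\min}/(4N\mu_{\max})$. For $d=\rho$ we have $D\le K$ by \eqref{eq:load}, so $\theta\ge\rho_{\min}/(4K)$. We use these values in Lemma~\ref{lem:path} and conclude as before.
\end{proof}

For the system of Proposition~\ref{prop:unstable}, Q-BMW$(b,0)$ is thus delay-optimal when $b\le1/(16N^2)$ and unstable when $b>2/(N-6)$.

\section{Conclusion}\label{sec:conclusion}

In the single-hop model studied here, the bias of a Biased Max-Weight policy need not vanish as the backlog grows. A small constant bias, chosen from the number of queues alone, gives backlog $O(T_s/\epsilon)$ for every family of schedules. With queue-length weights and individual loads bounded away from $0$ and $1$, a bias that decays with exponent $\alpha>0$ gives exactly the larger order $\epsilon^{-1/(1-\alpha)}$.

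Several questions remain open. The best threshold that works for all systems with $N$ queues lies between $2^{-O(N4^N)}$ and $O(1/N)$, and we do not know its order. We have not optimized the constants in the backlog bounds, and we have not proved the analogue of Theorem~\ref{thm:exact} for waiting-time weights. It would also be interesting to treat multi-hop networks.

\section*{Appendix: Proof of Theorem~\ref{thm:exact}}

We may assume that $\epsilon<\nu$, so that $\cI$ contains at least two schedules. Let $0<\zeta\le\nu\mu_{\min}/2$, to be fixed below. Then $\zeta\le\mu_i-\lambda_i$ and $\lambda_i-\zeta\ge\nu\mu_{\min}/2$ for all $i$. Until $\zeta$ is fixed, the constants do not depend on it. Write
\[
x(u)=\one\cdot Q(u),\qquad\Phi(u)=x(u)^{1-\alpha}+T_s+Z_\zeta(u).
\]
We will show that, on every sample path,
\begin{equation}\label{eq:agebound}
\tau(t)\le C\Phi(t)\qquad\text{for all }t .
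\end{equation}

\emph{Step 1: the weight deficit.} Let $u$ be an ACTIVE slot of the $l$-th interval, and let $y=I(u)\cdot Q(u)$. By Lemma~\ref{lem:interval}(b), $y\le x(t_l)+N(\Gamma T_s+Z_\zeta(u))$. If $y\le2x(t_l)$, then $b_ly\le2b\,y^{1-\alpha}$. Otherwise $y\le2N(\Gamma T_s+Z_\zeta(u))$, and we use $b_l\le b$. In both cases \eqref{eq:active} gives
\begin{equation}\label{eq:deficit}
\mw(Q(u))-I(u)\cdot Q(u)\le C\Phi(u).
\end{equation}

\emph{Step 2: the previous schedule catches up.} Inequality \eqref{eq:agebound} is trivial in a SWITCH slot. So let $t$ be an ACTIVE slot of the $k$-th interval, and put $\tau=\tau(t)\ge1$. Assume first that $k\ge1$, and define
\[
G(u)=\big(I(t_{k-1})-I(t_k)\big)\cdot Q(u).
\]
This function changes by at most $N\Gamma$ in a slot. By \eqref{eq:deficit}, $G(t)\le C\Phi(t)$.

We also have $G(t_k)\ge-C\Phi(t_k-1)$. If slot $t_k-1$ is ACTIVE, this follows from \eqref{eq:deficit} at that slot. Otherwise $t_k=t_{k-1}+T_s$, and it follows from $G(t_{k-1})\ge0$.

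The two schedules are distinct, by \eqref{eq:test} and $Q(t_k)\ne0$. Since they are maximal, some queue belongs to $I(t_{k-1})$ but not to $I(t_k)$. We apply Lemma~\ref{lem:interval}(a) to one such queue, and note that the other such queues do not decrease. We apply Lemma~\ref{lem:interval}(b) to the queues that belong to $I(t_k)$ but not to $I(t_{k-1})$. This gives
\[
G(t)-G(t_k)\ge c\tau-C\big(T_s+Z_\zeta(t)\big).
\]
Finally, $x(t_k-1)\le x(t)+2N\Gamma\tau$. Together with \eqref{eq:Zback}, this yields
\[
\Phi(t_k-1)\le2\Phi(t)+C\tau^{1-\alpha}+4\zeta\tau .
\]
Combining these four bounds, we get
\[
\tau\le C\big(\Phi(t)+\tau^{1-\alpha}+\zeta\tau\big).
\]
For $k=0$ the same inequality holds: use any schedule other than $I(0)$ in place of $I(t_{k-1})$, and note that $G(0)=0$.

Now fix $\zeta$ so small that $C\zeta\le1/4$. Since $\alpha>0$, there is a constant $C'$ with $C\tau^{1-\alpha}\le\tau/4+C'$. As $\Phi\ge1$, \eqref{eq:agebound} follows.

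\emph{Step 3: averaging.} By \eqref{eq:agebound}, Lemma~\ref{lem:Z} and Jensen's inequality,
\[
\frac1T\sum_{t<T}\E[\tau(t)]\le C\Big(\frac1T\sum_{t<T}\E[x(t)]\Big)^{1-\alpha}+CT_s .
\]
Theorem~\ref{thm:Q} gives $\bar Q<\infty$, so Lemma~\ref{lem:age} applies and
\[
\frac{T_s}{2\epsilon}-\frac12\le C\bar Q^{1-\alpha}+CT_s .
\]
For $\epsilon$ below a suitable $\epsilon_0$, this gives $\bar Q\ge c(T_s/\epsilon)^{1/(1-\alpha)}$. \qed

\begin{thebibliography}{99}

\bibitem{AB} M.~Armony and N.~Bambos. Queueing dynamics and maximal throughput scheduling in switched processing systems. \emph{Queueing Systems}, 44:209--252, 2003.

\bibitem{CBWM} G.~Celik, S.~C. Borst, P.~A. Whiting, and E.~Modiano. Dynamic scheduling with reconfiguration delays. \emph{Queueing Systems}, 83:87--129, 2016.

\bibitem{CAB} C.~W. Chan, M.~Armony, and N.~Bambos. Maximum weight matching with hysteresis in overloaded queues with setups. \emph{Queueing Systems}, 82:315--351, 2016.

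\bibitem{Cr} G.~Craciun. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860.

\bibitem{DI} P.~Dupuis and H.~Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics and Stochastics Reports}, 35:31--62, 1991.

\bibitem{ES} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72:311--359, 2012.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HHL} P.-C. Hsieh, I-H. Hou, and X.~Liu. Delay-optimal scheduling for queueing systems with switching overhead. arXiv:1701.03831.

\bibitem{HLJ} P.-C. Hsieh, X.~Liu, J.~Jiao, I-H. Hou, Y.~Zhang, and P.~R. Kumar. Throughput-optimal scheduling for multi-hop networked transportation systems with switch-over delay. arXiv:1701.03991.

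\bibitem{HDP} Y.~Hu, J.~Dong, and O.~Perry. Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. arXiv:2005.08840.

\bibitem{PK} J.~R. Perkins and P.~R. Kumar. Stable, distributed, real-time scheduling of flexible manufacturing/assembly/disassembly systems. \emph{IEEE Transactions on Automatic Control}, 34:139--148, 1989.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{STG} A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37:1936--1948, 1992.

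\bibitem{WJ} C.-H. Wang and T.~Javidi. Adaptive policies for scheduling with reconfiguration delay: an end-to-end solution for all-optical data centers. arXiv:1511.03417.

\bibitem{WMJ} C.-H. Wang, S.~T. Maguluri, and T.~Javidi. Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598.

\end{thebibliography}
\end{document}
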